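\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vn}{\bm{n}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vM}{\bm{M}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vR}{\bm{R}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vnu}{\bm{\nu}}

\title{Exact Limits and a Bearing-Only Strategy for Committed Avoidance Manoeuvres by Two Aircraft Without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

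\begin{abstract}
This paper determines the miss-distance that two aircraft can guarantee when they cannot communicate and each commits to a manoeuvre from its own, slightly erroneous, measurement of the encounter. For offset manoeuvres from arbitrary compact sets, the best guarantee in the limit of small errors equals the largest nonconvexity of a Minkowski sum. If the aircraft can offset their paths by $a_1$ and $a_2$ in any direction, it is $\sqrt{a_1^2+a_2^2}$, against $a_1+a_2$ with a data link. If the guarantee must cover every direction of approach in three dimensions, and that direction is also measured with error, it falls to exactly $\max\{a_1,a_2\}$. These limits bind strategies that measure the full state. At long range they are nevertheless attained using only the bearing and the sign of its drift. Exact small-error solutions are also given for aircraft with a common finite turn rate meeting head-on, and for a linear model with delayed feedback.
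\end{abstract}

\section{Introduction}

Small unmanned aircraft often rely on passive sensors for detect and avoid (DAA). Such sensors report the direction of a hazard, but they provide neither its range nor a means of exchanging messages with it. Molloy, Perez, and Williams \cite{Molloy} showed that the first of these deficiencies can be harmless: turning away from the measured bearing maximises the miss-distance from a slower, agile, adversarial hazard. As DAA systems spread, however, the hazard will increasingly be another aircraft that is also trying to avoid a collision. The second deficiency then matters, because two well-meant manoeuvres can cancel. In this paper, we determine how much miss-distance is lost for want of communication, and whether anything more is lost for want of range.

\subsection{Motivation}

The game solved in \cite{Molloy} has a singular arc on which the hazard is directly ahead and the direction of the turn is immaterial. Suppose that two identical aircraft meet head-on and both use the resulting strategy. An arbitrarily small bearing error can send one to its left and the other to its right, that is, towards the same side in space. Each then sees the other on the outside of its turn and keeps turning. If they begin no more than two turn radii apart, they collide.

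Manned aviation addresses this problem in two ways. The Traffic Alert and Collision Avoidance System uses a data link to select complementary manoeuvres \cite{Kuchar}. The rules of the air use a convention, such as that both aircraft turn right. A convention of this kind must, however, be switched off or reversed in encounters where it would turn a near miss into a collision. Two aircraft with different measurements can disagree about which side of the switching boundary they are on.

It is natural to hope that a better convention, a better sensor, or the freedom to manoeuvre in three dimensions would remove the difficulty. Deciding this requires a bound that holds for all strategies, including discontinuous ones.

\subsection{Related Work}

Optimal cooperative avoidance with a miss-distance criterion goes back to Merz \cite{Merz} and was developed further by Tarnopolskaya and Fulton \cite{Tarnopolskaya}. These solutions select both manoeuvres from one exact state. Implicit coordination \cite{Dowek,Narkawicz} and reciprocal velocity obstacles \cite{Berg} dispense with the exchange of intentions, but their basic compatibility proofs assume that both vehicles evaluate the rule on consistent data. The agile-hazard games of \cite{Exarchos,Molloy} need no agreement, and take no credit for the other aircraft's help. To our knowledge, the best guarantee available to two cooperating aircraft with inconsistent data has not been determined.

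Offset manoeuvres are an established model of conflict resolution \cite{Hand}. Callari et al.\ \cite{Callari} recently described a DAA system for delivery drones that commits to a single transverse offset, and compared policies for choosing its direction against unaware intruders. Our main model includes their class of manoeuvres, with both aircraft equipped.

Qualitative obstructions to agreement are known from distributed computing \cite{Halpern,Lamport}, and obstructions to continuous motion planning from topology \cite{Farber}. Our proofs draw on two further ideas. Applying a topological theorem to an average of a discontinuous map follows Klee \cite{Klee} and Dubins and Schwarz \cite{Dubins}. Bounding the nonconvexity of a Minkowski sum is the subject of the Shapley--Folkman--Starr theorem \cite{Starr}, and doing so by adding variances is due to Cassels \cite{Cassels}. It is also a familiar observation that perpendicular manoeuvres do not interfere. We shall show that they are optimal.

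\subsection{Contributions}

The key contribution of this paper is the exact solution, in the limit of small measurement errors, of the two-aircraft avoidance problem with committed offset manoeuvres and no communication. It has three parts.
\begin{enumerate}
\item For a given direction of approach, we find the best guaranteed miss-distance for arbitrary compact manoeuvre sets (Theorem~\ref{thm:value}) and evaluate it for the usual ones (Theorem~\ref{thm:ellipse}). Isotropic manoeuvre capabilities add in quadrature, and capabilities along one common axis do not add at all.
\item When every direction of approach must be covered and that direction is measured with error, two aircraft with isotropic capabilities can guarantee no more than the more capable one can alone (Theorem~\ref{thm:sphere}).
\item For isotropic manoeuvres, and for identical aircraft with transverse manoeuvres in level flight, these limits can be approached at long range using two bearing measurements (Theorem~\ref{thm:rule}). The basic rule is the same for both aircraft: facing the hazard, move either up and right or down and left, whichever opposes its drift.
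\end{enumerate}
We also solve the head-on problem in the nonlinear kinematics of \cite{Molloy} for aircraft with a common turn rate, where a single bearing suffices (Theorem~\ref{thm:turn}).

The paper proceeds as follows. Section~\ref{sec:problem} formulates the problem and Sec.~\ref{sec:solution} solves it. Section~\ref{sec:properties} develops the bearing-only strategy and treats finite turn rates, delayed feedback, and random errors. Numerical values are given in Sec.~\ref{sec:numbers}, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

Consider two point-mass aircraft on straight, closing trajectories in three dimensions. Both wish to maximise the miss-distance. They may agree on any strategies before flight, but exchange no messages during the encounter. Each selects its manoeuvre before it can observe the manoeuvre of the other, and we call such a manoeuvre \emph{committed}. Later corrections are considered in Sec.~\ref{sec:feedback}.

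\subsection{Encounter Geometry and Manoeuvres}

Let the velocities be $\vV_1\ne\vV_2$. Define the direction of approach $\vn\triangleq(\vV_1-\vV_2)/\|\vV_1-\vV_2\|$, the \emph{miss plane} $\Pi\triangleq\vn^\perp$, and the orthogonal projection $P$ onto $\Pi$. The line-of-sight vector from aircraft 1 to aircraft 2 is
\[
\vR=\vm+z\vn,\qquad \vm\in\Pi,\quad z>0 .
\]
Without manoeuvres, $z$ decreases, the \emph{miss vector} $\vm$ is constant, and the miss-distance is $\|\vm\|$.

In an \emph{offset manoeuvre}, aircraft $i$ moves onto a copy of its trajectory translated by a vector $\bm d_i$ from a nonempty compact set $D_i$. The move is completed while the aircraft are still far apart. The miss-distance is then $\|\vM\|$, where
\begin{equation}
\label{eq:miss}
\vM=\vm+\va_1+\va_2,\qquad \va_1\triangleq-P\bm d_1,\quad \va_2\triangleq P\bm d_2 .
\end{equation}
We write $K_i\subset\Pi$ for the set of available values of $\va_i$. Three cases are of particular interest.
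\begin{itemize}
\item \emph{Isotropic manoeuvres.} $D_i$ is the ball of radius $a_i$, so $K_i$ is the disc of radius $a_i$.
\item \emph{Transverse manoeuvres.} $D_i$ is the disc of radius $a_i$ normal to $\vV_i$. Let $\theta_i$ be the angle between $\vV_i$ and the line of approach. Then $K_i$ is a filled ellipse, with semi-axis $a_i$ normal to a plane containing $\vV_1$ and $\vV_2$, and semi-axis $a_i|\cos\theta_i|$ in that plane.
\item \emph{Single-axis manoeuvres.} $K_1$ and $K_2$ are parallel segments, centred at the origin, with half-lengths $a_1$ and $a_2$. This occurs in level flight if both aircraft manoeuvre only vertically, or both only horizontally.
\end{itemize}

\subsection{Strategies and Guaranteed Miss-Distance}

Aircraft $i$ obtains a measurement $\vy_i\in\Pi$ with $\|\vy_i-\vm\|\le\varepsilon$. Such a measurement is called \emph{admissible}. Since the error may be a constant bias, repeating the measurement does not help in the worst case. To make our upper bounds as strong as possible, we initially let both aircraft know everything else exactly, including $z$, both velocities, both manoeuvre sets, and which of them is aircraft 1.

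A strategy is any function $f_i:\Pi\to K_i$. No continuity or measurability is assumed. The best guaranteed miss-distance is
\begin{equation}
\label{eq:value}
J_\varepsilon\triangleq\sup_{f_1,f_2}\;\inf_{\vm\in\Pi}\;\inf_{\substack{\|\vy_1-\vm\|\le\varepsilon\\ \|\vy_2-\vm\|\le\varepsilon}}\big\|\vm+f_1(\vy_1)+f_2(\vy_2)\big\|,
\qquad J\triangleq\lim_{\varepsilon\downarrow0}J_\varepsilon .
\end{equation}

For comparison, suppose that aircraft 1 can send one bit. In each of the three cases above, there is a common axis along which both aircraft have their full capability. Aircraft 1 transmits the sign of its measurement along that axis, and both push the miss vector in the indicated direction. This guarantees $a_1+a_2-\varepsilon$, and nothing above $a_1+a_2$ is possible when $\vm=\bm0$. With $\varepsilon=0$ the bit is unnecessary, so $J_0=a_1+a_2$. We shall see that $J<J_0$ whenever $a_1,a_2>0$.

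\section{Solution of the Avoidance Problem}
\label{sec:solution}

In this section, we reduce \eqref{eq:value} to a problem of convex geometry and solve that problem for the three classes of manoeuvres. We then allow the direction of approach to vary.

The upper bounds share one construction. Given $\eta>0$, choose a locally finite family of points $y^j$ in the space of measurements such that the open balls of radius $\eta$ around them cover the space. Put
\begin{equation}
\label{eq:weights}
w_j(x)\triangleq\frac{(\eta-\|x-y^j\|)_+}{\sum_k(\eta-\|x-y^k\|)_+},
\end{equation}
where $(\cdot)_+$ denotes the positive part. These weights are continuous and sum to one. At each true state $x$ only finitely many are positive, and these belong to measurements within $\eta$ of $x$.

\subsection{Reduction to a Geometric Problem}

Define
\begin{equation}
\label{eq:N}
N\triangleq\sup\big\{\dist(\vp,A_1+A_2):\ A_i\subset K_i\text{ finite and nonempty},\ \vp\in\conv A_1+\conv A_2\big\}.
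\end{equation}
Thus $N$ is the radius of the largest gap, centred within its convex hull, that a sum of two menus of manoeuvres can have.

\begin{theorem}
\label{thm:value}
Let $K_1,K_2\subset\Pi$ be nonempty and compact, and let $\Delta\triangleq\diam K_1+\diam K_2$. For every $\varepsilon>0$,
\[
\sqrt{(N^2-2\varepsilon\Delta)_+}\le J_\varepsilon\le(N-\varepsilon)_+ .
\]
In particular, $J=N$.
\end{theorem}

\begin{proof}
For the upper bound, fix strategies $f_1,f_2$ and use the weights \eqref{eq:weights} with $\eta<\varepsilon$. The map
\[
\vm\mapsto-\sum_jw_j(\vm)\big[f_1(\vy^j)+f_2(\vy^j)\big]
\]
is continuous and bounded. By Brouwer's theorem on a large disc, it has a fixed point $\vm_0$. Let $A_i\triangleq\{f_i(\vy^j):w_j(\vm_0)>0\}$. Then $-\vm_0\in\conv A_1+\conv A_2$, so by \eqref{eq:N} there are $\vy^j$ and $\vy^k$, both within $\eta$ of $\vm_0$, with
\[
\|\vm_0+f_1(\vy^j)+f_2(\vy^k)\|\le N .
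\]
These two measurements are admissible for every $\vm$ within $\varepsilon-\eta$ of $\vm_0$. One such $\vm$ gives a miss-distance of at most $(N-\varepsilon+\eta)_+$. Letting $\eta\to0$ proves the bound.

For the lower bound, fix $A_1,A_2,\vp$ as in \eqref{eq:N}. Let $f_i(\vy)$ be a maximiser of $\ip{\va}{\vy+\vp}$ over $\va\in A_i$. For admissible measurements and every $\va\in A_i$,
\[
\ip{f_i(\vy_i)-\va}{\vm+\vp}\ge\ip{f_i(\vy_i)-\va}{\vm-\vy_i}\ge-\varepsilon\diam K_i .
\]
Average these inequalities with the convex weights that represent $\vp$, and add them for $i=1,2$. With $\bm q\triangleq f_1(\vy_1)+f_2(\vy_2)\in A_1+A_2$, we obtain $\ip{\bm q-\vp}{\vm+\vp}\ge-\varepsilon\Delta$. Hence
\[
\|\vM\|^2=\|(\bm q-\vp)+(\vm+\vp)\|^2\ge\dist(\vp,A_1+A_2)^2-2\varepsilon\Delta .
\]
Taking the supremum over $A_1,A_2,\vp$ completes the proof.
\end{proof}

\subsection{Optimal Miss-Distances}

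In all three cases of Sec.~\ref{sec:problem}, the sets $K_i$ are possibly degenerate ellipses with common axes. One formula therefore covers them.

\begin{theorem}
\label{thm:ellipse}
Let $K_i$ be a filled ellipse centred at the origin, with semi-axes $a_i\ge0$ and $b_i\ge0$ along the first and second coordinate axes of $\Pi$, respectively. Then
\begin{equation}
\label{eq:ellipse}
J=\max\Big\{\sqrt{a_1^2+b_2^2},\ \sqrt{b_1^2+a_2^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $H$ denote the right side of \eqref{eq:ellipse}. In \eqref{eq:N}, take $\vp=\bm0$, take $A_1$ to be the ends of one axis of $K_1$, and take $A_2$ to be the ends of the perpendicular axis of $K_2$. This shows that $N\ge H$.

Conversely, let $\vp\in\conv A_1+\conv A_2$. The convex weights representing $\vp$ are a nonnegative solution of four linear equations, two for the coordinates of $\vp$ and two for normalisation. By Carath\'eodory's theorem for cones, there is a solution with at most four nonzero weights. Deleting the unused points cannot decrease $\dist(\vp,A_1+A_2)$. We may therefore assume that one set is a singleton or that both have two points.

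Suppose that $A_2=\{\va_2\}$. Then $\bm q\triangleq\vp-\va_2$ is a weighted mean of the points $\va\in A_1$. The weighted mean of $\|\va-\bm q\|^2$ is at most that of $\|\va\|^2$, which is at most $\max\{a_1,b_1\}^2\le H^2$. Some point of $A_1+A_2$ is thus within $H$ of $\vp$. The case of a singleton $A_1$ is symmetric.

Now suppose that $A_1=\{\bm c_1\pm\bm u\}$ and $A_2=\{\bm c_2\pm\bm w\}$ with $\bm u,\bm w\neq\bm 0$. Convexity and central symmetry give $\bm u\in K_1$ and $\bm w\in K_2$. Exchanging the aircraft and changing the sign of $\bm w$ if necessary, we may assume that $\|\bm u\|\ge\|\bm w\|$ and
\[
\vp=\bm c_1+\bm c_2+s\bm u+t\bm w,\qquad |s|\le1,\quad0\le t\le1 .
\]
Let $\vnu=(\nu_1,\nu_2)\triangleq\bm u/\|\bm u\|$ and $\vnu^\perp\triangleq(-\nu_2,\nu_1)$. The vector $\bm q\triangleq\vp-\bm c_1-\bm c_2-\bm w=s\bm u-(1-t)\bm w$ satisfies
\[
|\ip{\bm q}{\vnu}|\le2\|\bm u\|,\qquad|\ip{\bm q}{\vnu^\perp}|\le|\ip{\bm w}{\vnu^\perp}| .
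\]
For one choice of sign, the component of $\bm q\pm\bm u$ along $\vnu$ therefore has magnitude at most $\|\bm u\|$. Using the support functions of the ellipses, we conclude that
\[
\dist(\vp,A_1+A_2)^2\le\ip{\bm u}{\vnu}^2+\ip{\bm w}{\vnu^\perp}^2\le(a_1^2+b_2^2)\nu_1^2+(b_1^2+a_2^2)\nu_2^2\le H^2 .
\]
Thus $N=H$, and Theorem~\ref{thm:value} completes the proof.
\end{proof}

Theorem~\ref{thm:ellipse} gives
\begin{equation}
\label{eq:cases}
J=\begin{cases}
\sqrt{a_1^2+a_2^2}&\text{(isotropic)},\\[2pt]
\max\big\{\sqrt{a_1^2+a_2^2\cos^2\theta_2},\ \sqrt{a_2^2+a_1^2\cos^2\theta_1}\big\}&\text{(transverse)},\\[2pt]
\max\{a_1,a_2\}&\text{(single-axis)}.
\end{cases}
\end{equation}
For transverse manoeuvres in level flight, it is therefore optimal for one aircraft to move vertically and the other horizontally. If both are confined to the horizontal plane, the less capable aircraft adds nothing to the guarantee. In contrast to the game of \cite{Molloy}, the present problem does not reduce to a planar one.

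\subsection{Encounters from All Directions}
\label{sec:sphere}

To use perpendicular axes, the aircraft need a shared reference direction in the miss plane. The hairy ball theorem rules out a continuous choice of reference for all $\vn$. That alone does not bound the miss-distance, since strategies may be discontinuous and need not use axes. We now obtain the sharp bound.

Consider a family of encounters indexed by
\[
X\triangleq\{(\vn,\vm)\in\mathbb R^3\times\mathbb R^3:\ \|\vn\|=1,\ \ip{\vn}{\vm}=0\},
\]
with all other data determined by $\vn$. An example is the head-on family $\vV_1=v_1\vn$, $\vV_2=-v_2\vn$ with fixed speeds and fixed $z$. We fix a unit of length, and each aircraft now observes only a point of $X$ within distance $\varepsilon$ of $(\vn,\vm)$. From this measurement it selects a manoeuvre. We assume that the contribution $\va_i\in\vn^\perp$ of each \emph{fixed} manoeuvre depends continuously on the true direction $\vn$, as it does in \eqref{eq:miss}. The selection itself remains arbitrary.

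\begin{theorem}
\label{thm:sphere}
Suppose that every manoeuvre of either aircraft has $\|\va_i\|\le a$, where $a>0$. For every $\varepsilon>0$ and every pair of strategies, there is an encounter in $X$, together with admissible measurements, for which $\|\vM\|\le a$.
\end{theorem}

For the proof, we regard each plane $\vn^\perp$ as a complex line in which multiplication by $\mathrm i$ is $\vm\mapsto\vn\times\vm$. These lines form a complex line bundle $\mathcal L$ over $X$. The product of two vectors of $\vn^\perp$ belongs to the tensor square $\mathcal L^2$. Once a unit vector of $\vn^\perp$ is chosen, this product is ordinary multiplication of complex numbers.

\begin{lemma}
\label{lem:zero}
Let $F$ and $G$ be continuous sections of $\mathcal L$ and $\mathcal L^2$, respectively, with $F(\vn,\vm)-2\vm$ bounded. Then $F$ and $G$ have a common zero.
\end{lemma}

\begin{proof}
We use the following standard fact (see \cite[Chap.~5]{Hirsch}). Take an oriented rank-four real vector bundle over a compact oriented four-manifold with boundary, and a section that does not vanish on the boundary. Its signed number of zeros is unchanged by homotopies that do not vanish on the boundary, and is zero if the section has no zeros.

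Choose $\rho>\sup\|F-2\vm\|$ and let $B\triangleq\{(\vn,\vm)\in X:\|\vm\|\le\rho\}$. Let $\bm\xi(\vn)\triangleq\bm k\times\vn$ for a fixed unit vector $\bm k$. The sections
\[
\big((1-t)\,2\vm+tF,\ (1-t)\,\bm\xi^2+tG\big),\qquad0\le t\le1,
\]
of $\mathcal L\oplus\mathcal L^2$ do not vanish on $\partial B$, because their first components do not. At $t=0$ the zeros are the two points $(\pm\bm k,\bm0)$. The vector field $\bm\xi$ has index $+1$ at each of $\pm\bm k$, so $\bm\xi^2$ has index $+2$ there. The map $\vm\mapsto2\vm$ has degree $+1$. The signed number of zeros is therefore $4$, and so the section at $t=1$ has a zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Use the weights \eqref{eq:weights} on $X$ with $\eta=\varepsilon$. At a true state $x=(\vn,\vm)$, draw the two measurements independently, each equal to $y^j$ with probability $w_j(x)$. There are finitely many outcomes and all are admissible. The resulting contributions $\alpha\triangleq\va_1$ and $\beta\triangleq\va_2$ are independent random elements of the complex line $\vn^\perp$. Write $m$ for $\vm$, and put
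\[
M\triangleq m+\alpha+\beta,\qquad c\triangleq\tfrac12(\E\beta-\E\alpha),\qquad W\triangleq\alpha-\beta+c .
\]
The sections
\[
F\triangleq2m+\E\alpha+\E\beta,\qquad G\triangleq\E[MW]
\]
are continuous, and $F-2m$ is bounded. By Lemma~\ref{lem:zero}, there is a state at which both vanish. Fix this state and identify $\vn^\perp$ with $\mathbb C$.

Since $F=0$, we have $m+c=-\E\alpha$ and $c-m=\E\beta$. Consequently,
\begin{align*}
MW&=\alpha^2-\beta^2+(m+c)\alpha+(c-m)\beta+mc\\
&=\alpha(\alpha-\E\alpha)-\beta(\beta-\E\beta)+mc .
\end{align*}
The first two terms are independent, and the whole expression has mean zero because $G=0$. With $\Var Z\triangleq\E|Z-\E Z|^2$, it follows that
\begin{align*}
\E\big[|M|^2|W|^2\big]&=\Var\big[\alpha(\alpha-\E\alpha)\big]+\Var\big[\beta(\beta-\E\beta)\big]\\
&\le\E\big[|\alpha|^2|\alpha-\E\alpha|^2\big]+\E\big[|\beta|^2|\beta-\E\beta|^2\big]\\
&\le a^2(\Var\alpha+\Var\beta)=a^2\Var W\le a^2\,\E|W|^2 .
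\end{align*}
If $\E|W|^2>0$, some outcome must have $|M|\le a$. If $\E|W|^2=0$, then $\alpha$ and $\beta$ are constant and $W=(\alpha-\beta)/2=0$. In that case $F=0$ gives $m=-\alpha$, so $|M|=|\beta|\le a$. This completes the proof.
\end{proof}

For isotropic manoeuvres, Theorem~\ref{thm:sphere} bounds the guarantee over $X$ by $\max\{a_1,a_2\}$. The bound is sharp. Suppose that $a_1\ge a_2$ and let aircraft 2 hold its course. Given the measurement $(\hat\vn,\hat\vm)$, aircraft 1 picks any unit vector $\vL\perp\hat\vn$ with $\ip{\hat\vm}{\vL}\ge0$ and uses $\bm d_1=-a_1\vL$. Then
\begin{equation}
\label{eq:solo}
\|\vM\|\ge\ip{\vM}{\vL}=\ip{\vm}{\vL}+a_1\|P\vL\|^2\ge a_1(1-\varepsilon^2)-\varepsilon .
\end{equation}
The best guarantee over all directions thus tends to exactly $\max\{a_1,a_2\}$ as $\varepsilon\downarrow0$.

\section{Further Properties of the Solution and the Bearing-Only Strategy}
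\label{sec:properties}

The preceding upper bounds allow range information and preassigned roles. In this section, we give a strategy that uses neither. We then examine finite turn rates, delayed feedback, and random errors.

\subsection{Optimal Bearing-Only Strategy}

Let $(\vn_1,\vm_1)\triangleq(\vn,\vm)$ and $(\vn_2,\vm_2)\triangleq(-\vn,-\vm)$ describe the encounter as seen from each aircraft, and let $\bm k$ be the upward unit vector. For a nonvertical approach, the directions ``right'' and ``up'' for an observer looking along $\vn_i$ are
\[
\bm s_i\triangleq\frac{\vn_i\times\bm k}{\|\vn_i\times\bm k\|},\qquad\bm u_i\triangleq\bm s_i\times\vn_i .
\]
The aircraft agree about up and disagree about right: $\bm u_2=\bm u_1$ and $\bm s_2=-\bm s_1$. Define
\begin{equation}
\label{eq:rule}
\vL_i\triangleq\cos\chi_i\,\bm s_i+\sin\chi_i\,\bm u_i,\qquad\sigma_i\triangleq\sgn\ip{\vm_i}{\vL_i},
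\end{equation}
with $\sgn0\triangleq1$. The strategy of aircraft $i$ is to evaluate \eqref{eq:rule} from its own estimates, and to take the offset whose projection on the miss plane is the largest available multiple of $-\sigma_i\vL_i$.

Since $\ip{\vL_1}{\vL_2}=-\cos(\chi_1+\chi_2)$, the two axes are perpendicular whenever $\chi_1+\chi_2=\pi/2$. We call the choice $\chi_1=\chi_2=\pi/4$ the \emph{diagonal strategy}.

\begin{theorem}
\label{thm:rule}
Suppose that each aircraft estimates $(\vn_i,\vm_i)$ to within $\varepsilon$. The following guarantees hold for all $\vm$, up to a term that tends to zero with $\varepsilon$.
\begin{enumerate}
\item[(a)] For isotropic manoeuvres and any fixed nonvertical $\vn$, the diagonal strategy guarantees the optimal miss-distance $\sqrt{a_1^2+a_2^2}$. If only aircraft $i$ manoeuvres, it guarantees $a_i$.
\item[(b)] Let the manoeuvres be isotropic with $a_1=a_2=a$, and fix $0<\gamma_0<\gamma_1<\pi/2$. Let $g$ be a continuous $[0,1]$-valued function of the elevation of $\vn_i$, equal to one above $-\gamma_0$ and to zero below $-\gamma_1$. Multiply the diagonal offsets by $g$, using any axis normal to the estimate of $\vn_i$ when that estimate is vertical. Uniformly in $\vn$, the resulting strategy guarantees $a$ for every direction, and $\sqrt2\,a$ for directions within $\gamma_0$ of the horizontal.
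\item[(c)] Let the manoeuvres be transverse with $a_1=a_2$, and fix two distinct level velocities of equal speed $v$, each known to its own aircraft. Fix $0<c_0<v$. Let $\chi_i$ be the continuous function of $c_i\triangleq\ip{\vV_i}{\bm s_i}$ that equals $\pi/2$ for $c_i\le-c_0$, equals $0$ for $c_i\ge c_0$, and is linear in between. The strategy guarantees the optimal value $J$ of \eqref{eq:cases} if $|c_1|\ge c_0$, and $J\sqrt{1-c_0^2/v^2}$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
First suppose that $\vn$ is known exactly and that $\vL_1\perp\vL_2$. If $\rho_i$ is the length of the projected offset of aircraft $i$, then
\[
\vM=\vm+\sigma_1\rho_1\vL_1-\sigma_2\rho_2\vL_2 .
\]
The estimated signs satisfy
\begin{equation}
\label{eq:sign}
\sigma_i\ip{\vm_i}{\vL_i}\ge-\varepsilon .
\end{equation}
Hence $\sigma_1\ip{\vM}{\vL_1}\ge\rho_1-\varepsilon$ and $-\sigma_2\ip{\vM}{\vL_2}\ge\rho_2-\varepsilon$, which give
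\begin{equation}
\label{eq:pyth}
\|\vM\|\ge\sqrt{\rho_1^2+\rho_2^2}-\sqrt2\,\varepsilon .
\end{equation}

Now allow errors in $\vn$. If $\|\vm\|\ge2(a_1+a_2)$, then $\|\vM\|\ge a_1+a_2$ whatever the aircraft do, so we may assume that $\vm$ is bounded. Wherever the axes and the unsigned offsets depend continuously on the estimate of $\vn$, the errors change \eqref{eq:sign} and $\vM$ by $o(1)$. There \eqref{eq:pyth} holds up to $o(1)$. Part (a) follows with $\rho_i=a_i$, or with $\rho_i=0$ for an aircraft that does not manoeuvre.

For (b), fix $\gamma_2\in(\gamma_1,\pi/2)$. On the compact set of directions within $\gamma_2$ of the horizontal, the preceding argument is uniform. The two elevations are opposite, so at least one $\rho_i$ equals $a$, and both do for directions within $\gamma_0$ of the horizontal. For steeper directions and small $\varepsilon$, one aircraft has $g=0$ and the other has $g=1$. The estimate \eqref{eq:solo} then applies, and it needs no continuity of the axis.

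For (c), $\vV_1-\vV_2$ is normal to $\bm s_1=-\bm s_2$. Thus $c_2=-c_1$ and $\chi_1+\chi_2=\pi/2$. Both aircraft have
\[
|\cos\theta_i|=\kappa\triangleq\sqrt{1-c_1^2/v^2}=\|\vV_1-\vV_2\|/(2v)>0 .
\]
The projection of each transverse disc onto the miss plane is therefore invertible, and the offsets are continuous near the true direction. By \eqref{eq:cases}, $J=a_1\sqrt{1+\kappa^2}$. If $|c_1|\ge c_0$, then $\{\rho_1,\rho_2\}=\{a_1,a_1\kappa\}$ and \eqref{eq:pyth} gives $J$. Otherwise $\rho_i\ge a_1\kappa$, and \eqref{eq:pyth} gives $\sqrt2\,a_1\kappa\ge J\kappa\ge J\sqrt{1-c_0^2/v^2}$. This completes the proof.
\end{proof}

Part (b) shows that the loss forced by Theorem~\ref{thm:sphere} can be confined to arbitrarily narrow cones about the vertical. Part (c) resembles a rule of the air. The aircraft with traffic on its right manoeuvres vertically, the other manoeuvres horizontally, and both blend into the diagonal strategy near head-on.

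It remains to see that bearings provide the required information. Let $\vR'$ and $\vR''$ be the line-of-sight vectors at two instants before the manoeuvres, with $z'>z''>0$, and let $\bm e'$ and $\bm e''$ be the corresponding unit vectors. Then $\|\bm e''-\vn\|\le\|\vm\|/z''$. For any $\vL\perp\bm e''$, we have $\ip{\vn}{\vL}=-\ip{\vm}{\vL}/z''$, and hence
\begin{equation}
\label{eq:drift}
\ip{\bm e''-\bm e'}{\vL}=\frac{z'-z''}{z''\|\vR'\|}\,\ip{\vm}{\vL}.
\end{equation}
An aircraft can therefore use its latest bearing as the estimate of $\vn_i$, and the sign of the bearing drift along its axis as $\sigma_i$.

The proof of Theorem~\ref{thm:rule} uses the estimate of $\vm_i$ only through this sign, and only when $\|\vm\|<2(a_1+a_2)$. Let $\delta$ bound the bearing errors. By \eqref{eq:drift}, the guarantees are approached using bearings alone as $(a_1+a_2)/z''$ and $\delta z'z''/(z'-z'')$ tend to zero. The aircraft need not know the range or the closing speed, and their measurements need not be simultaneous.

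\subsection{Head-On Encounters with Finite Turn Rates}

We now replace offsets by the constant-speed kinematics of \cite{Molloy},
\begin{equation}
\label{eq:turning}
\dot\vV_i=\bm W_i\times\vV_i,\qquad\|\bm W_i(t)\|\le1 ,
\end{equation}
where time is normalised by a common maximum turn rate. Initially $\vV_1=v_1\vn$, $\vV_2=-v_2\vn$, and $\vR=\vm+z_0\vn$, with $v_1,v_2,z_0>0$ fixed. A committed manoeuvre is now an entire measurable control $\bm W_i(\cdot)$, selected from the measurement $\vy_i$. The miss-distance is $\inf_{t\ge0}\|\vR(t)\|$.

Let $S\triangleq v_1+v_2$ and $Q\triangleq\sqrt{v_1^2+v_2^2}$. Let $t_*\in(0,\pi/2)$ solve
\begin{equation}
\label{eq:tstar}
z_0=S\sin t_*+\frac{Q^2}{S}(\tan t_*-\sin t_*),
\end{equation}
and put $\zeta\triangleq z_0-S\sin t_*$. The solution exists and is unique, since the right side increases from $0$ to $\infty$.

\begin{theorem}
\label{thm:turn}
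Consider head-on encounters with kinematics \eqref{eq:turning} and committed manoeuvres. For a known nonvertical $\vn$ and any $\varepsilon>0$, the best guaranteed miss-distance lies between $J_{\mathrm T}-\sqrt2\,\varepsilon$ and
\[
J_{\mathrm T}\triangleq\sqrt{\zeta^2+Q^2(1-\cos t_*)^2}.
\]
The lower bound is achieved when each aircraft turns at its maximum rate towards the direction $-\sigma_i\vL_i$ of the diagonal strategy, and flies straight once it has turned through a right angle. If instead every direction must be covered as in Sec.~\ref{sec:sphere}, no strategies guarantee more than $\sqrt{\zeta^2+\max\{v_1,v_2\}^2(1-\cos t_*)^2}$.
\end{theorem}

\begin{proof}
Under any control, the heading at time $t\le t_*$ is within an angle $t$ of the initial heading. By time $t_*$, aircraft $i$ has therefore advanced between $v_i\sin t_*$ and $v_it_*$ along its initial heading, and has moved at most $v_i(1-\cos t_*)$ across it. It follows that
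\[
\zeta-S(t_*-\sin t_*)\le\ip{\vR(t_*)}{\vn}\le\zeta .
\]
Since $Q^2\ge S^2/2$ and $\tan t_*\ge t_*$, equation \eqref{eq:tstar} gives $2\zeta\ge S(t_*-\sin t_*)$. Thus $|\ip{\vR(t_*)}{\vn}|\le\zeta$ for all controls.

The transverse component $P\vR(t_*)$ has the form \eqref{eq:miss}, with $\va_i$ in the disc of radius $v_i(1-\cos t_*)$. By Theorems~\ref{thm:value} and~\ref{thm:ellipse}, no strategies can guarantee that its length exceeds $Q(1-\cos t_*)$. This proves the upper bound $J_{\mathrm T}$. For a fixed control, the solution of \eqref{eq:turning} is continuous in $\vn$, so Theorem~\ref{thm:sphere} gives the last assertion in the same way.

Under the stated strategy, the argument for \eqref{eq:pyth} shows that for $0\le t\le\pi/2$,
\[
\|\vR(t)\|\ge\sqrt{h(t)}-\sqrt2\,\varepsilon,\qquad h(t)\triangleq(z_0-S\sin t)^2+Q^2(1-\cos t)^2 .
\]
After time $\pi/2$, the component along $\vn$ is constant and the transverse displacements grow, so the bound at $\pi/2$ remains valid. Finally,
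\[
h'(t)=2S\cos t\,\Big[S\sin t+\frac{Q^2}{S}(\tan t-\sin t)-z_0\Big],
\]
so the minimum of $h$ on $[0,\pi/2]$ is $h(t_*)=J_{\mathrm T}^2$. This completes the proof.
\end{proof}

Here $\vn_i$ is the aircraft's own heading, and $\ip{\vR}{\vL_i}=\ip{\vm}{\vL_i}$. The optimal strategy thus needs only one instantaneous bearing. Like the strategy of \cite{Molloy}, it turns away from the hazard at the maximum rate. The difference is that it turns in a plane tilted by $45^\circ$, regardless of the plane in which the hazard appears.

With a data link, the aircraft can turn in opposite directions in one plane. The same computation, with $Q$ replaced by $S$ and with $\vm=\bm0$ for the upper bound, gives the small-error value $\sqrt{z_0^2+S^2}-S$. As $z_0\to0$, this value, $J_{\mathrm T}$, and the all-direction bound are asymptotically in the ratio $S:Q:\max\{v_1,v_2\}$.

\subsection{Delayed Feedback and Random Errors}
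\label{sec:feedback}

Aircraft that keep observing each other can eventually infer each other's choices. To quantify the benefit, fix $\vn$ and let the predicted miss vector obey
\begin{equation}
\label{eq:linear}
\dot\vm(t)=\bm w_1(t)+\bm w_2(t),\qquad\bm w_i(t)\in\Pi,\quad\|\bm w_i(t)\|\le g_i(t),\quad0\le t\le T .
\end{equation}
The miss-distance is $\|\vm(T)\|$. Each $g_i$ is continuous on $[0,T]$ and positive on $[0,T)$. The usual linearisation with bounded lateral acceleration has $g_i(t)$ proportional to $T-t$.

At time $t$, each aircraft measures $\vm(t-\tau)$ to within $\varepsilon$, where $0<\tau<T$ and $\vm(t)\triangleq\vm(0)$ for $t<0$. It may use its whole measurement history. Let $a_i\triangleq\int_0^\tau g_i\,dt$ and $\ell_i\triangleq\int_\tau^Tg_i\,dt$ be its early and late manoeuvre capabilities.

\begin{proposition}
\label{prop:feedback}
In the model \eqref{eq:linear}, the best miss-distance guaranteed by causal strategies without communication tends to $\sqrt{a_1^2+a_2^2}+\ell_1+\ell_2$ as $\varepsilon\downarrow0$.
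\end{proposition}

\begin{proof}
Take measurement errors that are constant on $[0,\tau]$. On this interval each control is then a function of one measurement of $\vm(0)$. Theorems~\ref{thm:value} and~\ref{thm:ellipse} bound the guaranteed value of $\|\vm(\tau)\|$ by $\sqrt{a_1^2+a_2^2}$, and the later controls add at most $\ell_1+\ell_2$.

For the converse, assign the aircraft perpendicular axes. On $[0,\tau]$, aircraft $i$ applies $\bm w_i=g_i\bm e_i$, where $\bm e_i$ is the unit vector on its axis selected by the sign of its initial measurement. Then $\ip{\vm(0)}{\bm e_i}\ge-\varepsilon$. Fix $0<s<\min\{\tau,T-\tau\}$, and let $\varepsilon$ be small enough that $\int_0^sg_i\,dt>2\varepsilon$ for both $i$. Then $\ip{\vm(s)}{\bm e_i}>\varepsilon$. Both aircraft coast on $[\tau,\tau+s]$. At time $\tau+s$, each identifies the other's direction correctly from the sign of its measurement along the other's axis. Both then apply full control along $\vnu\triangleq(a_1\bm e_1+a_2\bm e_2)/\sqrt{a_1^2+a_2^2}$, so that
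\[
\ip{\vm(T)}{\vnu}\ge\sqrt{a_1^2+a_2^2}-\sqrt2\,\varepsilon+\int_{\tau+s}^T(g_1+g_2)\,dt .
\]
Letting $\varepsilon\to0$ and then $s\to0$ completes the proof.
\end{proof}

Capability spent before the other aircraft's response can be seen thus adds in quadrature, whereas capability spent afterwards adds linearly. Our last result shows that the quadrature bound does not depend on errors being chosen adversarially.

\begin{proposition}
\label{prop:random}
In the model \eqref{eq:miss} with $\|\va_i\|\le a_i$, let $\vy_i=\vm+\bm\xi_i$, where the errors $\bm\xi_i$ are independent and have fixed densities on $\Pi$. Let the strategies be measurable, and allow independent private randomisation. Then there is a miss vector $\vm$ for which $\E\|\vM\|^2\le a_1^2+a_2^2$.
\end{proposition}

\begin{proof}
As a function of $\vm$, the mean $\E\va_i$ is the convolution of a bounded function with an integrable one, and so is continuous and bounded. Brouwer's theorem gives $\vm$ with $\vm=-\E\va_1-\E\va_2$. There $\E\vM=\bm0$, and independence gives $\E\|\vM\|^2=\Var\va_1+\Var\va_2\le a_1^2+a_2^2$.
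\end{proof}

\section{Numerical Illustration}
\label{sec:numbers}

The values in this section are evaluations of the preceding formulas in the limit of small errors.

First consider two drones of equal speed in level flight, with the $30$~m transverse offsets used in \cite{Callari}. A data link guarantees $60$~m. Without it, \eqref{eq:cases} gives $42.4$~m head-on and $36.7$~m for tracks crossing at right angles. If both drones manoeuvre only vertically, the guarantee is $30$~m, which either could achieve alone.

Table~\ref{tab:turn} concerns identical aircraft meeting head-on with the kinematics \eqref{eq:turning}. With lengths in turn radii, Theorem~\ref{thm:turn} gives $z_0=\sin t_*+\tan t_*$, the value $J_{\mathrm T}=(1-\cos t_*)\sqrt{2+\tan^2t_*}$, and the all-direction bound $\sec t_*-1$. The last column is the miss-distance $(z_0-2)_+$ in the mirror-symmetric encounter described in the Introduction. In these cases the diagonal strategy retains $72\%$ to $87\%$ of the miss-distance available with a data link, including at ranges where two aircraft that simply turn away can collide.

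\begin{table}[h]
\centering
\caption{Head-on miss-distances for identical aircraft, in turn radii.}
\label{tab:turn}
\begin{tabular}{@{}cccccc@{}}
\toprule
$t_*$ & $z_0$ & Data link & No link ($J_{\mathrm T}$) & All-direction bound & Both turn away\\
\midrule
$15^\circ$ & 0.527 & 0.068 & 0.049 & 0.035 & 0\\
$30^\circ$ & 1.077 & 0.272 & 0.205 & 0.155 & 0\\
$45^\circ$ & 1.707 & 0.629 & 0.507 & 0.414 & 0\\
$60^\circ$ & 2.598 & 1.279 & 1.118 & 1.000 & 0.598\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

This paper has found the best miss-distance that two aircraft can guarantee with committed offset manoeuvres, small measurement errors, and no communication. For isotropic manoeuvres it is $\sqrt{a_1^2+a_2^2}$ for a given direction of approach, and $\max\{a_1,a_2\}$ when every imperfectly measured direction must be covered. A data link gives $a_1+a_2$ for a given direction, and no improvement in sensing short of exactness closes the gap. At long range, bearings suffice to approach both limits. In this setting, one transmitted bit improves the guarantee whereas a range sensor does not.

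These results concern the worst encounter, and do not determine a collision risk averaged over an encounter model. Other questions that remain open include the exact value for errors comparable with the offsets, the exact value for crossing encounters with finite turn rates, and encounters of three or more aircraft.

\end{document}
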